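# The minimax regret of bandit convex optimization under informative delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback in sequential experiments often arrives late, and the waiting time often depends on the outcome. The feedback available at any moment is then informatively censored. In this paper, we determine what this costs in adversarial bandit convex optimization. Consider Lipschitz losses on the $d$-dimensional unit ball, a horizon $T$, and delays of mean at most $\mu$ that may depend arbitrarily on the action and the realized loss. For every $\mu\ge d^2$ and every $T$, we show that the minimax regret is, up to logarithmic factors,
$$\min\big\{T,\ d^{1/6}\mu^{1/3}T^{2/3},\ \sqrt{d\mu T}\big\}.$$
For non-informative delays with $\mu\ge d^3$, we show that it is $\min\{T,\sqrt{\mu T}\}$. Over long horizons, informativeness thus multiplies the effective delay by the dimension. Our long-horizon learner is a Newton method with a new focus region, and it needs no model of the delays.

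## 1 Introduction

Delayed outcomes are the rule in dose finding, advertising, and hyperparameter tuning. The delay is seldom unrelated to the outcome: a toxic dose is noticed sooner than a safe one, and a diverging training run ends sooner than a successful one. We call such delays *informative*.

Under informative delays, the outcomes received so far are a biased sample. With finitely many actions, one can bound this bias for each action by giving the pending outcomes their best and worst possible values [1]. With a convex loss in high dimension, the learner must instead infer directions of improvement from small differences between nearby actions. A small fraction of pending outcomes can erase these differences.

In this paper, we quantify this effect for bandit convex optimization (BCO). We make three **contributions:** (1) We prove a regret lower bound with three regimes. Part of it holds even when the loss function never changes. (2) We give learners that match it up to logarithmic factors, for every horizon, once the mean delay bound is at least $d^2$. (3) We show that long non-informative delays have a dimension-free cost, which isolates the price of informativeness.

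## 2 Related work

**Bandits with informative delays:** Lancewicki et al. [1] studied reward-dependent delays for finitely many stochastic arms, and Han [2] gave guarantees that need no reports from the optimal arm. Van der Hoeven and Cesa-Bianchi [3] treated adversarial arms with arm-dependent delays. Closest to our question, Schlisselberg et al. [4] showed that loss-dependent delays carry a dimension-dependent penalty in stochastic linear bandits. ⇒ *These results require finitely many arms or linear losses.*

**BCO with non-informative delays:** Delayed versions of the one-point gradient method [5] were analyzed in [6, 7]. The bound in [7] has a delay term of order $T^{2/3}$. Wan et al. [8] obtained regret $O(\sqrt d\,T^{3/4}+\sqrt{D_{\max}T})$, where $D_{\max}$ is the largest delay. ⇒ *Here the delays do not depend on the action or the realized loss.*

**BCO without delays:** Bubeck et al. [9] obtained $\mathrm{poly}(d)\sqrt T$ regret with a focus region and restarts (see also [10]). Lattimore [11] proved an $\tilde O(d^{5/2}\sqrt T)$ bound. Lattimore and György [12] gave a Newton method with regret $\tilde O(d^{3/2}\sqrt T)$ for a fixed loss, and Fokkema et al. [13] extended it to adversarial losses with a larger power of $d$. We use their Gaussian quadratic surrogates, a convex extension as in [13], and the restart principle of [9]. ⇒ *These analyses do not cover censored feedback.*

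**Lower-bound techniques:** We combine the blocking argument for delays [14], orthogonal increments [15], Nemirovski's chain [16], and a version of the wall function of Bubeck et al. [17]. A related construction appears in approximately convex optimization [18]. ⇒ *These works limit either adaptivity or accuracy. Informative delays couple the two, because accuracy improves only by waiting.*

**Research gap:** We know of no earlier characterization of the regret of BCO under informative delays.

## 3 Problem setup

**Data:** Let $B$ be the Euclidean unit ball in $\mathbb R^d$, and let $T\ge2$ and $\mu\ge1$ be known. An adversary fixes probability kernels $Q_1,\dots,Q_T$ in advance. In round $t$, the learner plays $X_t\in B$. A loss and a delay
$$(Y_t,D_t)\sim Q_t(\cdot\mid X_t),\qquad Y_t\in[-1,1],\quad D_t\in\{0,1,2,\dots\},$$
are then drawn. The learner receives $(t,Y_t)$ at the end of round $t+D_t$.

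**Assumption 3.1.** For every $t$: (i) $f_t(x)=\mathbb E[Y_t\mid X_t=x]$ is convex and 1-Lipschitz on $B$; (ii) $\mathbb E[D_t\mid X_t=x]\le\mu$ for all $x\in B$.

**Objective:** The regret is $\mathbb E\sum_t f_t(X_t)-\min_{y\in B}\sum_tf_t(y)$. We write $R^*$ for its minimax value under Assumption 3.1. We write $R^*_{\rm stat}$ when all $Q_t$ must be equal. We write $R^*_{\rm ind}$ when delays must be *non-informative*: given the action, $D_t$ is independent of $Y_t$, and its law does not depend on the action.

**Key definitions:** The *pending set* at round $t$ is $\mathcal P_t=\{u<t: D_u\ge t-u\}$. We write $\|v\|_A^2=v^\top Av$. The symbol $\lesssim$ hides absolute constants. We set $L=C_0\log T$ for a sufficiently large absolute constant $C_0$. In the proofs, hidden constants do not depend on $C_0$.

### 3.1 Challenges from informative delays

Censoring a fraction $\varepsilon$ of bounded outcomes leaves their mean undetermined within an interval of width of order $\varepsilon$ [19]. Keeping this fraction pending for $n$ rounds costs a mean delay of only $\varepsilon n$. The same device underlies the finite-arm lower bound in [1].

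**Lemma 3.2 (Masking).** Let $f,f^\circ:B\to[-\frac12,\frac12]$ satisfy $|f-f^\circ|\le\varepsilon/2$, where $0<\varepsilon\le 1$, and let $n\ge1$ be an integer. At action $x$, put
$$(Y,D)=\begin{cases}\big(f^\circ(x),\,0\big)&\text{with probability }1-\varepsilon,\\ \big(f^\circ(x)+(f(x)-f^\circ(x))/\varepsilon,\ n\big)&\text{with probability }\varepsilon.\end{cases}$$
Then $|Y|\le1$, $\mathbb EY=f(x)$, and $\mathbb ED=\varepsilon n$.

*Proof.* Direct substitution. ∎

For $n$ rounds, the learner thus suffers $f$ while seeing only the decoy $f^\circ$.

## 4 Our approach: worst-case bounds on the pending feedback

We do not try to remove the censoring bias. We compare the learner with a virtual iterate that knows all past outcomes, and we bound their distance uniformly over all small pending sets.

**Queries:** Let $\pi(x)=\max\{1,\|x\|\}$, and extend each loss to $\mathbb R^d$ by
$$\tilde f_t(x)=\pi(x)f_t(x/\pi(x))+2(\pi(x)-1).$$
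Given a center $m_t\in B$ and a matrix $A_t\succ0$, draw $Z_t\sim N(0,I)$. Put $\tilde X_t=m_t+A_t^{-1/2}Z_t$ and $\pi_t=\pi(\tilde X_t)$, and play $X_t=\tilde X_t/\pi_t$.

**Estimates:** Define
$$\tilde Y_t=\pi_tY_t+2(\pi_t-1),\qquad \hat g_t=\tilde Y_tA_t^{1/2}Z_t,\qquad \hat H_t=\tilde Y_tA_t^{1/2}(Z_tZ_t^\top-I)A_t^{1/2}.$$
Let $F_t(x)=\mathbb E_Z\tilde f_t(x+A_t^{-1/2}Z)$. Condition on the *full past* $(Z_u,Y_u,D_u)_{u<t}$, which includes pending outcomes. By Gaussian integration by parts, $\hat g_t$ and $\hat H_t$ have conditional means
$$g_t=\nabla F_t(m_t),\qquad H_t=\nabla^2F_t(m_t).$$

For $\mu\ge d^2$, we distinguish two cases.

• **Case ① (moderate horizons, $\sqrt d\mu\le T\le d^2\mu$).** Set $h=(\mu/(dT))^{1/3}$ and $\eta=L^{-1}\sqrt{h/(\mu T)}$. Use $A_t=h^{-2}I$, and let $m_t$ be the projection of $-\eta\sum_{u<t,\,u\notin\mathcal P_t}\hat g_u$ onto $B$.

• **Case ② (long horizons, $T>d^2\mu$).** Learn $A_t$ as well, as described in Section 6.

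## 5 Bounds on the minimax regret

Define
$$\Lambda(\mu)=\min\big\{T,\ d^{1/6}\mu^{1/3}T^{2/3},\ \sqrt{d\mu T}\big\}.$$
The active term changes at $T=\sqrt d\mu$ and at $T=d^2\mu$.

**Theorem 5.1 (Main result).** For all $d\ge1$, $\mu\ge1$, and $T\ge2$,
$$\frac{\Lambda(\mu)}{\sqrt{\log T}}\ \lesssim\ R^*\ \lesssim\ \Lambda(\max\{\mu,d^2\})\,\log^5T.$$

*Proof.* See Appendices A.1 and A.3–A.5. ∎

The $T^{2/3}$ regime already occurs for a fixed loss function.

**Proposition 5.2 (Stationary losses).** We have $R^*_{\rm stat}\gtrsim\min\{\Lambda(\mu),d\mu\}/\log T$. Hence $R^*_{\rm stat}=\tilde\Theta(\Lambda(\mu))$ whenever $\mu\ge d^2$ and $T\le d^{5/4}\mu$.

*Proof.* See Appendix A.2. ∎

**Proposition 5.3 (Non-informative delays).** If $\mu\ge d^3$, then
$$\min\{T,\sqrt{\mu T}\}\ \lesssim\ R^*_{\rm ind}\ \lesssim\ \min\{T,\sqrt{\mu T}\}\log^5T.$$

*Proof.* See Appendix A.6. ∎

For long delays, both the $T^{2/3}$ regime and the dependence on the dimension are therefore caused by informativeness.

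## 6 A focused Newton learner for long horizons

**Why a fixed exploration radius is not enough:** In Case ①, smoothing costs $h\sqrt d$ per round, while the censoring bias of the gradient grows like $1/h$. Balancing the two gives $T^{2/3}$. Smoothing is costly only in directions of curvature, so we shrink the exploration only in those directions.

### 6.1 Overview of the learner

Assume $\mu\ge d^2$ and $T\ge d\mu$. Set
$$r=dL^3,\qquad b=r^2,\qquad \lambda=\frac1{rL},\qquad \omega=\frac1{L^{2}}\sqrt{\frac d{\mu T}},\qquad \eta=r\omega .$$
The learner works in epochs. Each round $t$ has two stages.

**Stage 1 (estimation and focus).** Let $J$ be the set of rounds of the current epoch whose feedback has arrived. Compute
$$\ell_t(y)=\eta\sum_{u\in J}\hat g_u^\top(y-m_u),\qquad \Psi_t(y)=b\|y\|^2+\frac{\eta\lambda}2\sum_{u\in J}(y-m_u)^\top\hat H_u(y-m_u),$$
$$A_t=\tfrac12\nabla^2\Psi_t,\qquad K_t=K_{t-1}\cap\{\Psi_t\le50b\}.$$
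Continue the epoch if
$$\tfrac b2I\preceq A_t\preceq bT^2I\qquad\text{and}\qquad \ell_t(y)+\Psi_t(y)\le10b\ \text{ for some }y\in K_t. \tag{1}$$
Otherwise, and also when $t=1$, start a new epoch at $t$ with $\ell_t=0$, $\Psi_t=b\|\cdot\|^2$, $A_t=bI$, and $K_t=B$.

**Stage 2 (action).** Let $m_t$ minimize $\Phi_t=\ell_t+\frac12\Psi_t$ over $K_t$. Query as in Section 4.

The function $\ell_t+\Psi_t$ approximates the scaled cumulative surrogate loss, but the learner minimizes only $\ell_t+\frac12\Psi_t$. The unused half of $\Psi_t$ becomes negative regret. We define the focus region $K_t$ through this same function, so comparators that approach its edge have negative regret. This replaces the increasing learning rates and bonus terms of [9, 10, 13].

### 6.2 Theoretical properties

**Theorem 6.1.** If $\mu\ge d^2$ and $T\ge d\mu$, the learner has regret $O(\sqrt{d\mu T}\log^5T)$.

*Proof.* See Appendix A.5. ∎

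Each round requires two convex quadratic programs with ellipsoidal constraints. Taking $\mu=d^2$ gives regret $\tilde O(d^{3/2}\sqrt T)$ for short or absent delays. On the ball, the rate known for a fixed loss [12] thus also holds for adversarial losses. This is what lets Theorem 5.1 be tight from $\mu=d^2$ onward.

**Conclusion:** We have determined the minimax regret of Lipschitz BCO on the ball under informative delays, up to logarithmic factors, for all $\mu\ge d^2$. Our bounds leave a gap in the power of $d$ when $\mu<d^2$, a range that includes the undelayed problem. The stationary problem with $T>d^{5/4}\mu$ is also left for **future work**.

## A Proofs

### A.1 Proof of the lower bound in Theorem 5.1

We draw the instance at random before the game and bound the average regret of an arbitrary learner. Put $\kappa=\sqrt{40\log T/d}$.

**A basic bound.** Use $\lfloor T/n\rfloor$ blocks of length $n=\min\{\lfloor\mu\rfloor,T\}$ and constant delay $n$. The loss is $\pm x_1$, with an independent fair sign in each block, and zero in leftover rounds. The learner's expected loss is zero. Khintchine's inequality gives
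$$R^*\ge R^*_{\rm ind}\gtrsim\min\{T,\sqrt{\mu T}\}. \tag{2}$$
Using one sign throughout gives $R^*_{\rm stat}\gtrsim\min\{T,\mu\}$. If $\kappa>1/24$, then $d\lesssim\log T$, and these bounds imply the lower bounds in Theorem 5.1 and Proposition 5.2. From now on, $\kappa\le1/24$.

**Lemma A.1 (Coupling).** Let $\theta_1,\dots,\theta_k$ be random vectors. Divide the first $nk\le T$ rounds into $k$ blocks of length $n$. In block $i$, use Lemma 3.2 with a pair $(f_i,f_i^\circ)$ that may depend on all the vectors. Suppose certain points are designated *$i$-typical*, such that:

1. On $i$-typical points, $f_i^\circ$ agrees with a function determined by $\theta_{<i}$, and $f_i$ agrees with a function determined by $\theta_{\le i}$.
2. Given $\theta_{<i}$, each fixed point is $i$-typical with probability at least $1-p$.

Then there are points $X'_t\in B$ that, in block $i$, depend only on $\theta_{<i}$ and on randomness independent of all the vectors. With probability at least $1-Tp$, every $X_t$ with $t\le nk$ equals $X_t'$ and is typical for its block.

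*Proof.* Run a second copy of the learner with the same internal randomness and delay coins. Compute its feedback at all points from the functions in condition 1, clipping to $[-1,1]$ if needed. Call its actions $X_t'$. Late feedback from block $i$ arrives after that block ends, so $X'_t$ has the stated dependence. By condition 2, all $X_t'$ are typical with probability at least $1-Tp$. On this event, the two runs coincide by induction. ∎

We also use a standard fact. If $\theta$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then
$$\mathbb Ee^{\theta^\top y}\le e^{\|y\|^2/d}\quad\text{for all }y. \tag{3}$$
Any random vector satisfying (3) has $\mathbb P(|\theta^\top y|>\kappa)\le2e^{-d\kappa^2/4}=2T^{-10}$ for unit vectors $y$.

**Construction.** Set
$$k=\Big\lceil\max\big\{8\kappa^2T/\mu,\ (4\kappa T/\mu)^{2/3}\big\}\Big\rceil,\quad n=\lfloor T/k\rfloor,\quad \rho=2\kappa+k^{-1/2},\quad\varepsilon=2\kappa\rho.$$
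Then $k\le T$, $\varepsilon\le1$, and $\varepsilon n\le\mu$.

Let $V_0=0$. Draw $\theta_i$ uniformly from the unit sphere of $V_{i-1}^\perp$, and put $V_i=V_{i-1}+\theta_i$. Then $\|V_i\|^2=i$. Let $\Pi_i$ be the projection onto $V_{i-1}^\perp$, and let $w_i=(V_k-V_{i-1})/\sqrt k$. By successive conditioning, $w_i$ satisfies (3) given $\theta_{<i}$.

The loss in block $i$ is
$$f_i(x)=\tfrac12\max\{\theta_i^\top x,\ W_i(x)-\rho\},\qquad W_i(x)=\max\{y^\top x:\ \|y\|\le1,\ y\perp V_{i-1},\ |y^\top w_i|\le\kappa\}.$$
It is convex and $\frac12$-Lipschitz, with values in $[-\frac12,\frac12]$. Leftover rounds have zero loss and zero delay.

Call $x$ $i$-typical if both $|\theta_i^\top\Pi_ix|$ and $|w_i^\top\Pi_ix|$ are at most $\kappa\|\Pi_ix\|$. Condition 2 holds with $p=4T^{-10}$. At typical points, $W_i(x)=\|\Pi_ix\|$, and we set
$$f_i^\circ(x)=\tfrac12\max\{0,\|\Pi_ix\|-\rho\}.$$
Elsewhere, set $f_i^\circ=f_i$. Condition 1 then holds.

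To check the hypothesis of Lemma 3.2, let $x$ be typical, so that $|\theta_i^\top x|\le\kappa\|\Pi_ix\|$. If $\|\Pi_ix\|\ge2\rho$, the second entry attains both maxima, and $f_i(x)=f_i^\circ(x)$. Otherwise, $|f_i(x)-f_i^\circ(x)|\le\kappa\rho=\varepsilon/2$.

**The learner's loss.** In block $i$, we have $\mathbb E\,\theta_i^\top X_t'=0$. Since $f_i(x)\ge\frac12\theta_i^\top x$, Lemma A.1 gives $\mathbb Ef_i(X_t)\ge-4T^{-9}$.

**The comparator's loss.** Let $x^*=-V_k/\sqrt k\in B$. Then $W_i(x^*)\le\kappa$ and
$$\theta_i^\top x^*=-k^{-1/2}-\theta_i^\top w_{i+1}.$$
The last term has mean zero, and its absolute value is at most $\kappa$ with probability at least $1-2T^{-10}$. On that event, $\theta_i^\top x^*\ge\kappa-\rho$, so $f_i(x^*)=\frac12\theta_i^\top x^*$. Hence $\mathbb Ef_i(x^*)\le-\frac1{2\sqrt k}+2T^{-10}$.

The average regret is therefore at least
$$\tfrac12n\sqrt k-6T^{-8}\ \gtrsim\ \frac T{\sqrt k}\ \gtrsim\ \min\Big\{T,\ (\mu/\kappa)^{1/3}T^{2/3},\ \frac{\sqrt{\mu T}}\kappa\Big\}\ \gtrsim\ \frac{\Lambda(\mu)}{\sqrt{\log T}}.\qquad∎$$

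### A.2 Proof of Proposition 5.2

Keep $\kappa\le1/24$ and set
$$k=\min\Big\{\big\lceil(4\kappa T/\mu)^{2/3}\big\rceil,\ \Big\lfloor\frac1{24\kappa}\Big\rfloor\Big\},\quad\rho=\frac2{\sqrt k},\quad\varepsilon=2\kappa\rho,\quad n=\Big\lfloor\min\Big\{\frac Tk,\frac\mu\varepsilon\Big\}\Big\rfloor.$$
Then $k\le\min\{T,d/2\}$, $\varepsilon\le1$, and $n\ge1$. Let $\theta_1,\dots,\theta_k$ be a uniformly random orthonormal system, and let $\Pi_i$ project onto the orthogonal complement of $\theta_{<i}$. Define
$$c_j(x)=\theta_j^\top x-2(j-1)\varepsilon,\qquad W_i(x)=\max\{y^\top x:\ \|y\|\le1,\ |y^\top\theta_j|\le\kappa\text{ for all }j<i\},$$
$$f=\tfrac12\max\{c_1,\dots,c_k,\ W_{k+1}-\rho\},\qquad f^{(i)}=\tfrac12\max\{c_1,\dots,c_{i-1},\ -2(i-1)\varepsilon,\ W_i-\rho\}.$$
The functions $f$ and $f^{(i)}$ are convex and $\frac12$-Lipschitz, with values in $[-\frac12,\frac12]$.

Call $x$ $i$-typical if $|\theta_j^\top x|\le\kappa\|\Pi_ix\|$ for all $j\ge i$. By (3), condition 2 of Lemma A.1 holds with $p=2T^{-9}$.

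Let $x$ be $i$-typical. A maximizer $y$ for $W_i(x)$ can be chosen with $\Pi_iy$ a multiple of $\Pi_ix$. It then satisfies the remaining constraints, so $W_{k+1}(x)=W_i(x)\ge\|\Pi_ix\|$. There are two possibilities.

- If $\|\Pi_ix\|\ge2\rho$, then $W_i(x)-\rho$ is nonnegative and at least $c_j(x)$ for all $j\ge i$.
- If $\|\Pi_ix\|<2\rho$, then $|\theta_j^\top x|\le\varepsilon$ for $j\ge i$. Hence $c_j(x)\le c_i(x)$ for $j>i$.

In both cases,
$$f(x)=\tfrac12\max\{c_1(x),\dots,c_i(x),W_i(x)-\rho\},\qquad|f(x)-f^{(i)}(x)|\le\frac\varepsilon2,\qquad f(x)\ge-k\varepsilon\ge-\frac1{4\sqrt k}.$$

Let $i(x)$ be the least index for which $x$ is typical. Put $f^\circ(x)=f^{(i(x))}(x)$, or $f^\circ(x)=f(x)$ if there is no such index. Use the kernel of Lemma 3.2 for $(f,f^\circ)$ in every round.

Suppose $x$ is $i$-typical and $i'<i$. The inequalities for $i'$-typicality with $j\ge i$ hold automatically, because $\|\Pi_ix\|\le\|\Pi_{i'}x\|$. The others involve only $\theta_{<i}$. Thus, on $i$-typical points, $i(x)$ and $f^\circ(x)$ are determined by $\theta_{<i}$, and condition 1 holds.

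At $x^*=-k^{-1/2}\sum_j\theta_j$, we have $W_{k+1}(x^*)\le\kappa\sqrt k\le k^{-1/2}$, so $f(x^*)\le-1/(2\sqrt k)$. By Lemma A.1, with probability at least $1/2$, each of the first $nk$ rounds has regret at least $1/(4\sqrt k)$. No round has negative regret. Therefore,
$$R^*_{\rm stat}\gtrsim n\sqrt k\gtrsim\min\Big\{\frac T{\sqrt k},\frac{\mu k}\kappa\Big\}\gtrsim\min\Big\{T,\ (\mu/\kappa)^{1/3}T^{2/3},\ \frac\mu{\kappa^2}\Big\}.$$
This proves the lower bound. The second claim follows from Theorem 5.1, since $\Lambda(\mu)\le d\mu$ for $T\le d^{5/4}\mu$. ∎

### A.3 Preliminaries for the upper bounds

We drop the round index in the next lemma. Parts (iii) and (iv) are variants of the surrogate properties in [12, 13].

**Lemma A.2.**

(i) $\tilde f$ is convex and 3-Lipschitz, equals $f$ on $B$, and satisfies $\tilde f(x)\ge f(x/\pi(x))$.

(ii) $0\le v^\top\nabla^2F(x)v\le3\|v\|\|v\|_A$. In particular, $\nabla^2F\preceq A$ if $A\succeq9I$.

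(iii) If $A\succeq9I$ and $\delta=\|x-m\|_A\sqrt{2\log(1+T)}$, then
$$e^{-\delta}(H+A/T)\preceq\nabla^2F(x)+A/T\preceq e^{\delta}(H+A/T).$$

(iv) For $0<\lambda\le1$, let $s(z)=[F(m+\lambda(z-m))-F(m)]/\lambda$. For all $y,z\in B$,
$$F(m)-f(y)\le\operatorname{tr}\big(A^{-1}\nabla^2F(m+\lambda(z-m))\big)-s(z)-\nabla s(z)^\top(y-z).$$

*Proof.* (i) The function $pf(x/p)+2(p-1)$ is jointly convex on $\{(x,p):p\ge\pi(x)\}$. It is nondecreasing in $p$, because $p\mapsto pf(x/p)$ is 2-Lipschitz there. Its minimum over $p$ is thus $\tilde f(x)$, which is convex. A convex function on $\mathbb R^d$ bounded above by $1+3\|x\|$ is 3-Lipschitz. The other claims are immediate.

(ii) Integration by parts gives $v^\top\nabla^2F(x)v=\mathbb E[(v^\top\nabla\tilde f(x+A^{-1/2}Z))(Z^\top A^{1/2}v)]$. Now use (i).

(iii) Fix $\|v\|_A=1$ and put $\chi(x)=\log(v^\top\nabla^2F(x)v+1/T)$. The second derivative of $\tilde f$ along $v$ is a nonnegative measure. Hence $e^\chi$ is the convolution of a nonnegative measure with the $N(0,A^{-1})$ density. It follows that $\chi+\frac12\|\cdot\|_A^2$ is a log-Laplace transform, and so is convex.

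Along any line with unit $A$-speed, we therefore have $\chi(q)\ge\chi(0)+\chi'(0)q-q^2/2$. By (ii), the range of $\chi$ has length at most $\log(1+T)$. Taking $q=\chi'(0)$ gives $\chi'(0)^2\le2\log(1+T)$. Integrate this bound from $m$ to $x$.

(iv) Put $x=m+\lambda(z-m)$. Average the subgradient inequality for $\tilde f$ at $x+A^{-1/2}Z$ and integrate by parts:
$$f(y)\ge F(x)+\nabla F(x)^\top(y-x)-\operatorname{tr}(A^{-1}\nabla^2F(x)).$$
Here $F(x)=F(m)+\lambda s(z)$, $\nabla F(x)=\nabla s(z)$, and $y-x=(y-z)+(1-\lambda)(z-m)$. Since $s$ is convex and $s(m)=0$, we have $\nabla s(z)^\top(z-m)\ge s(z)$. Substitution gives the claim. ∎

By (i), $\mathbb Ef_t(X_t)\le\mathbb EF_t(m_t)$. It therefore suffices to bound $\mathbb E\sum_t(F_t(m_t)-f_t(y))$ for each $y\in B$.

Given the full past at round $u<t$, Markov's inequality bounds the probability of $u\in\mathcal P_t$ by $\mu/(t-u)$. Thus $\mathbb Ee^{|\mathcal P_t|}\le e^{2\mu(1+\log T)}$. Also, $\mathbb P(\|Z_u\|^2>dL)\le e^{-L/8}$. With probability at least $1-T^{-5}$, we obtain
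$$|\mathcal P_t|\le\mu L\ \text{ for all }t\le T+1,\qquad\|Z_u\|^2\le dL\ \text{ for all }u\le T. \tag{4}$$

### A.4 Proof of the upper bound in Theorem 5.1

Increasing $\mu$ enlarges the class of instances, so assume $\mu\ge d^2$. If $T\le\sqrt d\mu$, use the trivial bound $2T$. If $T>d^2\mu$, use Theorem 6.1. It remains to treat Case ①, where $1/d\le h\le1/\sqrt d$.

We have $|\tilde Y_u|\le1+3h\|Z_u\|$, so $\mathbb E\|\hat g_u\|^2\lesssim d/h^2\le\mu/h$.

For a fixed set $S$ of rounds, the matrix with columns $(Z_u)_{u\in S}$ has operator norm at most $\sqrt d+\sqrt{|S|}+L\sqrt\mu$, except with probability $e^{-\mu L^2/2}$. There are at most $(T+1)^{\mu L}$ sets with $|S|\le\mu L$. Under (4), we also have $|\tilde Y_u|\lesssim\sqrt L$. A union bound thus gives
$$\Big\|\sum_{u\in\mathcal P_t}\tilde Y_uZ_u\Big\|\lesssim\mu L^2$$
with probability at least $1-T^{-4}$. The second moment of this norm is $O(dT^2)$. By Cauchy–Schwarz, the same bound holds in expectation.

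Let $\tilde m_t$ be the projection of $-\eta\sum_{u<t}\hat g_u$ onto $B$. Projections are nonexpansive, so $\mathbb E\|m_t-\tilde m_t\|\lesssim\eta\mu L^2/h$. By convexity and Lemma A.2(i),
$$F_t(m_t)-f_t(y)\le3h\sqrt d+3\|m_t-\tilde m_t\|+g_t^\top(\tilde m_t-y).$$
The point $\tilde m_t$ is determined by the full past, so we may replace $g_t$ by $\hat g_t$ in expectation. The standard bound for lazy gradient descent is
$$\sum_t\hat g_t^\top(\tilde m_t-y)\le\frac1{2\eta}+\eta\sum_t\|\hat g_t\|^2.$$
The regret is therefore
$$\lesssim h\sqrt d\,T+\frac1\eta+\frac{\eta\mu L^2T}h\lesssim L\,d^{1/6}\mu^{1/3}T^{2/3}.\qquad∎$$

### A.5 Proof of Theorem 6.1

The parameters satisfy
$$\omega\mu\le L^{-2},\qquad\omega\sqrt{dT}\le L^{-2},\qquad\omega^2\mu T=dL^{-4},\qquad\eta\lambda=\omega/L. \tag{5}$$

We use three versions of $\ell_t,\Psi_t,A_t,\Phi_t$:

- Plain symbols use the received feedback, as in the algorithm.
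- Tildes denote sums over *all* earlier rounds of the epoch, including pending ones.
- Bars denote these complete sums with $(g_u,H_u)$ in place of $(\hat g_u,\hat H_u)$.

Since $H_u\succeq0$, both $\bar A_t\succeq bI$ and $\bar\Psi_t\ge0$ are nondecreasing within an epoch.

Let $\tilde m_t$ minimize $\tilde\Phi_t$ over $K_t$ if $\tilde A_t\succ0$, and let $\tilde m_t=m_t$ otherwise. This point is determined by the full past.

A *test sequence* has one of the forms $v_u=y$, $v_u=y-m_u$ (with $y\in B$), or $v_u=\tilde m_u-m_u$. It is *admissible* on an interval $I$ of rounds if $\|v_u\|_{A_u}\le22r$ for all $u\in I$.

**Lemma A.3 (Concentration).** With probability at least $1-1/T$, the following statements hold.

(i) For all $u$, we have $\|Z_u\|^2\le dL$, $|\tilde Y_u|\le4$, and $|Z_u^\top A_u^{1/2}(\tilde m_u-m_u)|\le\sqrt L\,\|\tilde m_u-m_u\|_{A_u}$.

(ii) For every interval $I=[a,t)$ and all test sequences $v,w$ admissible on $I$,
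$$\Big|\sum_{u\in I}(\hat g_u-g_u)^\top v_u\Big|\lesssim rL\sqrt{dT},\qquad\Big|\sum_{u\in I}v_u^\top(\hat H_u-H_u)w_u\Big|\lesssim bL\sqrt{dT}.$$

(iii) For the same $I,v,w$,
$$\Big|\sum_{u\in I\cap\mathcal P_t}\hat g_u^\top v_u\Big|\lesssim r\mu L^{3/2},\qquad\Big|\sum_{u\in I\cap\mathcal P_t}v_u^\top\hat H_uw_u\Big|\lesssim b\mu L^2.$$

*Proof.* Every matrix used in a query satisfies $\frac b2I\preceq A_u\preceq bT^2I$. Part (i) follows from (4) and a Gaussian tail bound.

First restrict $y$ to a $T^{-5}$-net of $B$ of size at most $T^{7d}$. Replace $v_u$ by zero whenever $\|v_u\|_{A_u}>23r$, and do the same for $w_u$. These vectors remain determined by the full past. The variable $\xi_u(v)=Z_u^\top A_u^{1/2}v_u/r$ is conditionally centered Gaussian with variance $O(1)$, and
$$\frac{\hat g_u^\top v_u}r=\tilde Y_u\xi_u(v),\qquad\frac{v_u^\top\hat H_uw_u}b=\tilde Y_u\Big(\xi_u(v)\xi_u(w)-\frac{v_u^\top A_uw_u}b\Big).$$

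Multiply both variables by $\mathbf 1\{\|Z_u\|^2\le dL\}$. By Cauchy–Schwarz, this changes their conditional means by $O(e^{-L/16})$. It also makes their conditional sub-exponential norms $O(1)$. By the martingale Bernstein inequality, a conditionally centered sum over any fixed set of $N$ rounds has absolute value
$$\lesssim\sqrt{NdL}+dL \tag{6}$$
except with probability $2e^{-dL}$. A union bound over intervals and pairs of sequences proves (ii) on the net.

For a fixed set $S$ and a small absolute $c>0$, successive conditioning gives $\mathbb E\exp(c\sum_{u\in S}\xi_u(v)^2)\le2^{|S|}$. A union bound yields $\sum_{u\in S}\xi_u(v)^2\lesssim\mu L^2$ simultaneously for all net sequences and all $S$ with $|S|\le\mu L$. Together with (4) and Cauchy–Schwarz, this proves (iii) on the net.

Finally, rounding $y$ to the net changes $A_u^{1/2}v_u/r$ by at most $T^{-4}$. A rounded admissible sequence is therefore never replaced by zero on $I$. Each normalized summand changes by $O(dLT^{-4})$, which is negligible since $d\le T$. ∎

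Work on the event of Lemma A.3. Fix an epoch starting at $a$, and let $a<t\le T+1$ be such that rounds $a,\dots,t-1$ belong to it. Quantities with index $t$ denote their values *before* any restart at $t$. Sums over $u$ run over $[a,t)$ unless stated otherwise.

**Step 1: The three versions are close.** We show by induction on $t$ that:

(a) Both $A_t$ and $\tilde A_t$ lie between $\frac12\bar A_t$ and $2\bar A_t$.

(b) On $K_{t-1}$, the functions $\ell_t,\tilde\ell_t$ are within $b$ of $\bar\ell_t$, and $\Psi_t,\tilde\Psi_t$ are within $b$ of $\bar\Psi_t$.

(c) On $K_t$, we have $\bar\Psi_t\le51b$. The $A_t$-diameter of $K_t$ is at most $22r$.

Statements (a) and (c) hold at the start of the epoch. Assume them for all $u\in[a,t)$.

If $\|v\|_{\bar A_t}=r$, then $v\in B$ and $\|v\|_{A_u}\le\sqrt2r$, so the constant sequence $v$ is admissible. If $y\in K_{t-1}$, then $y$ and $m_u$ both lie in $K_u$, so $y-m_u$ is admissible. By Lemma A.3 and (5), the errors in $v^\top A_tv$, in $v^\top\tilde A_tv$, and in (b) are all
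$$\lesssim\eta r\big(L\sqrt{dT}+\mu L^{3/2}\big)+\eta\lambda b\big(L\sqrt{dT}+\mu L^2\big)\lesssim bL^{-1/2}.$$
This proves (a) and (b), and hence $\bar\Psi_t\le51b$ on $K_t$. The function $\bar\Psi_t$ is a nonnegative quadratic with Hessian $2\bar A_t$. Thus $K_t$ has $\bar A_t$-diameter at most $2\sqrt{51}\,r$, and (c) follows from (a).

Lemma A.2(ii) gives $\|H_u\|_{\rm op}\le3rT$, so $\bar A_t\preceq\frac12bT^2I$. By (a), the matrix condition in (1) never fails.

**Step 2: Pending feedback moves the center only slightly.** Let $u\in[a,t)$. The optimality conditions on the convex set $K_u$ give
$$\|m_u-\tilde m_u\|_{\tilde A_u}^2\le\nabla(\tilde\Phi_u-\Phi_u)(m_u)^\top(m_u-\tilde m_u).$$
For $\|v\|_{\bar A_u}=r$, Lemma A.3(iii) gives
$$\nabla(\tilde\Phi_u-\Phi_u)(m_u)^\top v=\sum_{j\in[a,u)\cap\mathcal P_u}\Big(\eta\,\hat g_j^\top v+\frac{\eta\lambda}2v^\top\hat H_j(m_u-m_j)\Big)\lesssim b\,\omega\mu L^{3/2}.$$
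Using (a) and $\bar A_u\succeq bI$, we conclude that
$$\|m_u-\tilde m_u\|\lesssim\omega\mu L^{3/2}. \tag{7}$$

**Step 3: The objective is almost nonnegative.** Put
$$\phi_u(y)=\eta\,\hat g_u^\top(y-m_u)+\tfrac{\eta\lambda}4(y-m_u)^\top\hat H_u(y-m_u),$$
so that $\tilde\Phi_{u+1}=\tilde\Phi_u+\phi_u$. Expand $\tilde\Phi_{u+1}$ at $\tilde m_u$, and use the optimality of $\tilde m_u$ for $\tilde\Phi_u$. For $y\in K_u$, this gives
$$\tilde\Phi_{u+1}(y)\ge\tilde\Phi_u(\tilde m_u)+\phi_u(\tilde m_u)-\tfrac12\|\nabla\phi_u(\tilde m_u)\|^2_{\tilde A_{u+1}^{-1}}.$$
We have $\tilde A_{u+1}\succeq A_u/4$ and $\lambda\|\tilde m_u-m_u\|_{A_u}\le22/L$. By Lemma A.3(i), the squared norm is $O(\eta^2dL)$. By (5), its sum over $u$ is $O(b/L^3)$.

Next, use Lemma A.3(ii), $H_u\succeq0$, $\|g_u\|\le3$, and (7):
$$-\sum_u\phi_u(\tilde m_u)\lesssim\eta T\omega\mu L^{3/2}+b/L\lesssim b/L.$$
The sets $K_u$ decrease, and $\tilde\Phi_a(\tilde m_a)=0$. Telescoping gives $\tilde\Phi_t\ge-b$ on $K_{t-1}$. By (b),
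$$\bar\ell_t+\tfrac12\bar\Psi_t\ge-3b\quad\text{on }K_{t-1}. \tag{8}$$

**Step 4: Comparison with a convex surrogate.** Let $s_u$ be the function in Lemma A.2(iv) for round $u$, and put $S_t=\eta\sum_us_u$. This function is convex on all of $B$.

For $y\in K_{t-1}$, we have $\lambda\|y-m_u\|_{A_u}\le22/L$. Taylor's formula and Lemma A.2(iii) give
$$\Big|s_u(y)-g_u^\top(y-m_u)-\frac\lambda2\|y-m_u\|_{H_u}^2\Big|\lesssim\frac{\lambda}{\sqrt L}\Big(\|y-m_u\|^2_{H_u}+\frac bT\Big).$$
Moreover, $\bar\Psi_t(y)\le52b$, by (c) at time $t-1$ and $H_{t-1}\preceq A_{t-1}$. Multiply by $\eta$, sum over $u$, and account for the term $b\|y\|^2$. This yields $|S_t-\bar\ell_t-\bar\Psi_t|\le2b$ on $K_{t-1}$. With (b) and (8), we obtain
$$|S_t-\ell_t-\Psi_t|\le4b\qquad\text{and}\qquad S_t\ge\tfrac12\bar\Psi_t-5b\qquad\text{on }K_{t-1}. \tag{9}$$

**Step 5: The focus region contains the minimizer of $S_t$.** First, every $y\in B$ with $\bar\Psi_t(y)\le49b$ lies in $K_t$. Indeed, if $y\in K_{u-1}$ and $a<u\le t$, then (b) gives $\Psi_u(y)\le\bar\Psi_u(y)+b\le50b$, so $y\in K_u$.

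Let $E=\{y\in B:S_t(y)\le15b\}$. There is a point $y_0\in K_{t-1}$ with $S_{t-1}(y_0)\le14b$. This is trivial if $t-1=a$, and otherwise follows from (1) and (9) at time $t-1$. Since $|\eta s_{t-1}|\le6\eta\le b$ on $B$, we have $y_0\in E$.

By (9), every point of $E\cap K_{t-1}$, including $y_0$, has $\bar\Psi_t\le40b$. Together with the first observation, this shows that $\bar\Psi_t$ takes no value in $(40b,49b]$ on $E$. The set $E$ is convex and hence connected. Therefore $\bar\Psi_t\le40b$ throughout $E$, and $E\subseteq K_t$. In particular, any minimizer $z$ of $S_t$ over $B$ lies in $K_t$.

**Step 6: Regret of an epoch.** Apply Lemma A.2(iv) at $z$ and sum over $u$. Use Lemma A.2(iii) and $\nabla S_t(z)^\top(y-z)\ge0$. For every $y\in B$,
$$\eta\sum_u\big(F_u(m_u)-f_u(y)\big)\le2\eta\sum_u\operatorname{tr}(A_u^{-1}H_u)+2\eta d-S_t(z).$$
Since $0\preceq\bar A_{u+1}-\bar A_u\preceq\bar A_u$,
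$$\eta\sum_u\operatorname{tr}(A_u^{-1}H_u)\le\frac4\lambda\sum_u\operatorname{tr}\big(\bar A_u^{-1}(\bar A_{u+1}-\bar A_u)\big)\le\frac8\lambda\log\det\frac{\bar A_t}b\lesssim\frac{dL}\lambda=\frac bL.$$
Also, $\eta d\le b/L^3$. Hence
$$\eta\sum_u\big(F_u(m_u)-f_u(y)\big)\le b-S_t(z).$$
By (9), the right side is always at most $6b$. If the learner restarts at $t$, then $\ell_t(z)+\Psi_t(z)>10b$, because $z\in K_t$. In that case, (9) gives $S_t(z)>6b$, and the right side is negative.

Thus only the last epoch can contribute positively, and
$$\sum_{t=1}^T\big(F_t(m_t)-f_t(y)\big)\le6b/\eta=6L^5\sqrt{d\mu T}.$$
Each summand is always $O(1)$, so the failure event of Lemma A.3 adds $O(1)$ in expectation. ∎

### A.6 Proof of Proposition 5.3

The lower bound is (2). For the upper bound, we may assume $T\ge\mu$. Run the learner of Section 6 with $\mu'=\mu/d$ in place of $\mu$. Then $\mu'\ge d^2$ and $T\ge d\mu'$. The size of the delays enters Steps 1–6 only through Lemma A.3(iii), so it suffices to prove that statement with $\mu'$.

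Condition on all the delays. As they are non-informative, the conditional means $g_u$ and $H_u$ are unchanged. The sets $[a,t)\cap\mathcal P_t$ are now fixed, and by (4) we may assume that they have size at most $\mu L$. Apply (6) to these sets, with the same net and union bound. The centered, normalized sums are
$$\lesssim L\sqrt{d\mu}\le L\mu',$$
where we used $\mu\ge d^3$.

It remains to bound the means. Test sequences have Euclidean norm at most 2. For admissible ones, Lemma A.2 gives $|g_u^\top v_u|\lesssim1$ and $|v_u^\top H_uw_u|\le\|v_u\|_{H_u}\|w_u\|_{H_u}\lesssim r$. Their sums over a pending set are $O(\mu L)$ and $O(r\mu L)$. These are within the required bounds $r\mu'L^{3/2}$ and $b\mu'L^2$.

The regret is therefore $O(L^5\sqrt{d\mu'T})=O(L^5\sqrt{\mu T})$. ∎
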